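\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[shortlabels]{enumitem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EN}{\mathcal{E}_N}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Tc}{\hat{\mathcal{T}}}
\newcommand{\Nmax}{\overline N}
\newcommand{\Tmax}{\overline T}
\newcommand{\kmax}{\overline k}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arcosh}{arcosh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Noise amplification limits of robust exact control for integrator chains with bounded input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sliding-mode output-feedback controller rejects a bounded disturbance exactly if its measurement is noise-free, and otherwise keeps the output within some multiple of the unknown noise amplitude. This paper studies how small that multiple can be, over all deterministic causal controllers, for a chain of $n\ge2$ integrators with known input gain, matched disturbance bounded by $L$, and input bounded by $\gamma>L$. For $n=2$, the infimum is exactly $(\gamma+3L)/(\gamma-L)$, and an explicit relay law attains it as time tends to infinity. Given a rough upper bound on the noise, a sample-based version with finite memory comes arbitrarily close to it, up to a term proportional to the squared sampling time. For all $n\ge2$ and $\gamma>L$, the $(n-1)$-th root of the infimum lies within absolute constant factors of $\max\{1,n^2/\arcosh^2(\gamma/L)\}$, and this lower bound also holds for controllers that know the noise amplitude. At any fixed ratio $\gamma/L$, the best possible noise amplification is therefore $n^{2n}e^{O(n)}$.
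\end{abstract}

\section{Introduction}

Keeping an output at zero in spite of a bounded disturbance is the basic task of sliding-mode control. For an output $\sigma$ of relative degree $n$ and a known input gain, the standard model is
\begin{equation}
\label{eq:plant}
\sigma^{(n)}=d-v,\qquad |d|\le L,\quad |v|\le\gamma,
\end{equation}
with disturbance $d$, control input $v$, and known constants $\gamma>L>0$. This paper considers the situation where only $\sigma+\eta$ is measured and the amplitude $N$ of the noise $\eta$ is unknown. The established solutions combine a homogeneous controller with a robust exact differentiator~\cite{Levant1998,Levant2003} or with finite differences whose step is adapted online~\cite{Levant2000,Levant2007}.

The loops in~\cite{Levant2003} have two characteristic properties. They are \emph{exact}: without noise, $\sigma$ vanishes after a finite time. With noise, they ensure $|\sigma|\le\mu N$ after a transient. The factor $\mu$, called the \emph{noise gain} here, decides how much of the sensor's precision survives in the closed loop. Homogeneity shows that $\mu$ is finite, but it does not show how small $\mu$ can be made.

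For differentiation, the corresponding question has been answered. Lower bounds based on Kolmogorov's inequality appear in~\cite{Levant2017}. Seeber and Haimovich proved that the best accuracy of an exact first-order differentiator is $2\sqrt{2NL}$~\cite{Seeber2023}, and they recently constructed optimal exact differentiators of every order~\cite{Seeber2026}. Aldana-L\'opez, Seeber, Haimovich, and G\'omez-Guti\'errez~\cite{Aldana2025} showed that the first-order optimum is retained when the estimate must be Lipschitz continuous with any prescribed constant $\gamma>L$. Their result, the starting point of the present work, can be read as a statement about \eqref{eq:plant} with $n=2$: the input bound costs nothing in the accuracy of $\dot\sigma$. It leaves open the accuracy of the controlled output $\sigma$ itself.

Less is known about the closed loop. Finite-gain stabilization of saturated integrator chains by state feedback is studied in~\cite{Chitour2015}. Minimax output feedback with known noise bounds is treated in discrete time by set-valued observers in~\cite{Shamma1999}. Lower bounds over all causal controllers are available for the error caused by sampling, see~\cite{Zapf2026}. To our knowledge, the best noise gain of an exact controller for \eqref{eq:plant} has not been determined for any $n\ge2$, nor has its growth with $n$.

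This paper obtains two results on that optimal gain, denoted by $\mu_n$. The first is the exact value
\begin{equation}
\label{eq:main2}
\mu_2=\frac{\gamma+3L}{\gamma-L}.
\end{equation}
It is attained, in the limit of large times, by a relay law that converges from every initial state and uses no information about $N$. The second holds for all $n\ge2$ and $\gamma>L$ with absolute constants $c_1,c_2>0$:
\begin{equation}
\label{eq:mainn}
\begin{gathered}
(c_1\Lambda)^{n-1}\le\mu_n\le(c_2\Lambda)^{n-1},\\
\Lambda=\max\Bigl\{1,\frac{n^2}{\arcosh^2(\gamma/L)}\Bigr\}.
\end{gathered}
\end{equation}
The lower bound in \eqref{eq:mainn} applies to every deterministic causal controller, whether exact or not, even if it is tuned to $N$. A superexponential growth of noise sensitivity with the sliding order is thus unavoidable at any fixed ratio $\gamma/L$. The upper bound comes from an exact controller built around the sliding-mode filter of~\cite{Aldana2025}. That controller stores the whole measurement history and serves to prove attainability.

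Section~\ref{sec:prel} defines the performance measures and states the problem. Section~\ref{sec:cont} presents the controllers and the matching lower bounds. Section~\ref{sec:samp} gives a sample-based implementation for $n=2$, Section~\ref{sec:num} lists numerical values, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\textbf{Notation:} Throughout, $n\ge2$, $m=n-1$, $\delta=\gamma-L$, and $\beta=\arcosh(\gamma/L)$. We write $x_+=\max\{x,0\}$, $\NN=\{1,2,\dots\}$, $\|\cdot\|_1$ for the $L^1$ norm, and $*$ for convolution. The abbreviation `a.e.' means almost everywhere.

\section{Preliminaries}
\label{sec:prel}

This section carries the performance measures of~\cite{Seeber2023,Aldana2025} over to the closed loop and recalls the differentiator of~\cite{Aldana2025}.

\subsection{Performance measures for controllers}

Let $\F_L$ be the set of functions $f:\RR_{\ge0}\to\RR$ whose $m$-th derivative exists and is Lipschitz continuous with constant $L$. Let $\F_L^R$ be the subset with $|f^{(i)}(0)|\le R$ for $i=0,\dots,m$. Let $\EN$ be the set of Lebesgue measurable functions with $|\eta(t)|\le N$ for all $t\ge0$.

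Define $y\in\F_\gamma^0$ by $y^{(n)}=v$. Then $f=\sigma+y\in\F_L$ is the output that the plant would produce without control. Since the controller knows $y$, measuring $\sigma+\eta$ is equivalent to measuring $u$, where
\[
u=f+\eta,\qquad \sigma=f-y.
\]
The set of all such signals $u$ is $\mathcal U=\bigcup_{N\ge0}(\F_L+\EN)$.

\begin{definition}[Controller]
A controller $\C$ assigns to each $u\in\mathcal U$ a nonempty set $\C u\subseteq\F_\gamma^0$ of responses and is causal: if $u_1=u_2$ on $[0,t]$, then every element of $\C u_1$ coincides on $[0,t]$ with some element of $\C u_2$.
\end{definition}

This covers every deterministic causal feedback whose closed-loop solutions exist and can always be continued. The feedback may be nonlinear, time-varying, or discontinuous, and its solutions need not be unique.

\begin{definition}[Worst-case error]
The worst-case error of $\C$ from time $t$ is
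\[
M_N^R(t)=\sup_{f\in\F_L^R,\ \eta\in\EN}\ \sup_{y\in\C(f+\eta)}\ \sup_{\tau\ge t}|f(\tau)-y(\tau)|.
\]
\end{definition}

\begin{definition}[Noise gain]
A number $\mu$ is a gain bound of $\C$ for noise bounds less than $\Nmax\in(0,\infty]$ if there is a convergence time function $\Tc(R,N)$, bounded on bounded sets, such that
\begin{equation}
\label{eq:gain}
M_N^R\bigl(\Tc(R,N)\bigr)\le\mu N
\end{equation}
for all $R\ge0$ and $N\in[0,\Nmax)$. The noise gain of $\C$ is the infimum of its gain bounds for $\Nmax=\infty$. The optimal noise gain $\mu_n$ is the infimum of the noise gains of all controllers.
\end{definition}

For $N=0$, inequality \eqref{eq:gain} states that $\C$ is exact in finite time. A controller that has a gain bound is called \emph{robust exact}. By scaling, $\mu_n$ depends on $\gamma$ and $L$ only through $\gamma/L$.

\subsection{Optimal differentiation with a rate limit}

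Let $n=2$. The differentiator of~\cite{Aldana2025} passes a measurable version $\hat z$ of the optimal estimate of $\dot f$ from~\cite{Seeber2023} through the filter
\begin{equation}
\label{eq:source}
\dot z=-\gamma\sign(z-\hat z),\qquad z(0)=0.
\end{equation}
By~\cite[Theorem~1]{Aldana2025}, with an unlimited window, $|z-\dot f|\le2\sqrt{2NL}$ holds after a finite time for every $\gamma>L$ and $N\ge0$. The input $v=\dot z$ is admissible in \eqref{eq:plant} and gives $|\dot\sigma|\le2\sqrt{2NL}$. This estimate does not bound $\sigma$, because the differentiation error may accumulate.

\subsection{Problem statement}

Given $n$ and $\gamma>L>0$, the goals are to
\begin{enumerate}[i)]
\item determine the optimal noise gain $\mu_n$;
\item construct a controller with that noise gain which knows neither $N$ nor the initial state;
\item implement this controller with sampled measurements.
\end{enumerate}
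All three are addressed for $n=2$. For $n\ge3$, the first two are achieved up to a factor $c^{n-1}$ with an absolute constant $c$.

\section{Continuous-time design}
\label{sec:cont}

\subsection{Optimal controller for relative degree two}

Let $n=2$. The controller predicts $\sigma$ over every horizon $\tau>0$, using a difference quotient whose window is proportional to the horizon. For $t>0$, define
\begin{subequations}
\label{eq:law}
\begin{align}
s(t,\tau)&=u(t)-y(t)+\tau\Bigl(\frac{u(t)-u(t-T)}{T}-\dot y(t)\Bigr),\label{eq:s}\\
T&=\min\{\tau/\kappa(t),\,\Tmax,\,t\}.
\end{align}
The parameters are a window length $\Tmax\in(0,\infty]$ and a positive function $\kappa$. The controller reacts with full authority to the longest horizon whose prediction exceeds the threshold $\delta\tau^2/4$ in magnitude:
\begin{align}
\tau^\pm&=\sup\bigl(\{0\}\cup\{\tau>0:\pm s(t,\tau)>\delta\tau^2/4\}\bigr),\\
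\ddot y&=v=\gamma\sign(\tau^+-\tau^-).\label{eq:relay}
\end{align}
\end{subequations}
Both suprema are finite because $s$ is affine in $\tau$ for large $\tau$. At $t=0$, set $y=\dot y=v=0$. Comparing estimates across window lengths goes back to Lepskii~\cite{Lepskii1990} and is used for velocity estimation in~\cite{Janabi2000}. There, the thresholds depend on the noise level, whereas here they do not.

Solutions are understood in Krasovskii's sense: at each point $(t,y,\dot y)$, the right-hand side of \eqref{eq:relay} is replaced by the convex hull of its limit values along all sequences converging to that point. The resulting inclusion is bounded, convex-valued, and upper semicontinuous, so solutions exist and can be continued for all times~\cite[\S7]{Filippov1988}. At times before $t$, it depends only on the values of $u$ before $t$. Hence, \eqref{eq:law} defines a controller.

Tying the window to the horizon makes the noise term in the prediction error bound independent of the horizon.

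\begin{lemma}
\label{lem:pred}
Let $f\in\F_L$, $\eta\in\EN$, $N<L\Tmax^2/4$, and $t>2\sqrt{N/L}$. Then, with $\kappa=\kappa(t)$ and for all $\tau>0$,
\[
|s(t,\tau)-\sigma(t)-\tau\dot\sigma(t)|\le(1+2\kappa)N+\frac{L\tau^2}{2\kappa}.
\]
\end{lemma}

The last term stays within the threshold exactly when $\kappa\ge\kappa_*:=2L/\delta$. The next theorem shows that no exact controller improves on the resulting gain.

\begin{theorem}
\label{thm:two}
Let $n=2$, $\gamma>L>0$, and $\mu_*=1+2\kappa_*=(\gamma+3L)/(\gamma-L)$.
\begin{enumerate}[a)]
\item Every controller with $M_0^0(t_0)=0$ for some $t_0$ satisfies $M_N^0(t)\ge\mu_*N$ for all $N,t\ge0$.
\item Let $\kappa:\RR_{\ge0}\to(\kappa_*,\infty)$ be continuous and nonincreasing with $\int_0^\infty\sqrt{\kappa(t)-\kappa_*}\dd t=\infty$. Then every value $\mu$ of the function $1+2\kappa$ is a gain bound of \eqref{eq:law} for noise bounds less than $L\Tmax^2/4$. After the convergence time, also $|\dot\sigma|\le2\sqrt{\delta\mu N}$ holds.
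\item The optimal noise gain is $\mu_2=\mu_*$. It is the noise gain of \eqref{eq:law} with $\Tmax=\infty$ and $\kappa(t)=\kappa_*+1/(1+t)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Any constant $\kappa>\kappa_*$ is admissible in item b). The controller of item c) is exact in finite time and satisfies $\lim_{t\to\infty}M_N^R(t)=\mu_2N$ for all $R$ and $N$.
\end{remark}

\begin{remark}
Since $\dot\sigma=\dot f-\dot y$, Theorem~\ref{thm:two} also covers a plant of relative degree one with an $L$-Lipschitz disturbance and a $\gamma$-Lipschitz control signal starting at zero. The rate limit leaves the optimal differentiation accuracy unchanged~\cite{Aldana2025}, but it adds exactly $4LN/(\gamma-L)$ to the sensor error $N$ in the controlled output.
\end{remark}

In first-order differentiation, knowing $N$ and giving up exactness improves the accuracy by the factor $\sqrt2$~\cite{Seeber2023}. In the closed loop, this advantage disappears as the margin $\delta$ shrinks.

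\begin{proposition}
\label{prop:known}
Let $n=2$ and $L<\gamma\le2L$. Every controller, exact or not, satisfies
\[
\frac{M_N^0(t)}{N}\ge1+\frac2\delta\Bigl(\sqrt{2L-\delta}-2\sqrt\delta\Bigr)_+^2
\]
for all $N>0$ and $t\ge0$. The ratio of the right-hand side to $\mu_2$ tends to one as $\gamma/L\to1$.
\end{proposition}

\subsection{Arbitrary relative degree}
\label{sec:general}

For general $n$, the input range is divided into three parts. The part $L+\delta/3$ is given to a filter of the form \eqref{eq:source}, which follows $f^{(m)}$ with an accuracy that does not deteriorate as $\delta\to0$. A second part $\delta/3$ removes the error that accumulates when this estimate is integrated $m$ times. The last $\delta/3$ removes the effect of the initial state.

The construction uses a one-sided smoothing kernel with the constants
\begin{equation}
\label{eq:par}
\begin{aligned}
b&=\min\{\max\{\beta,1\},n\},& A&=\cosh(b/2),\\
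\varepsilon&=\tanh^2\frac{b}{4n},& \lambda&=\frac{252\,nA^2L}{\varepsilon\delta}.
\end{aligned}
\end{equation}

\begin{lemma}
\label{lem:kernel}
There is a function $\phi:\RR\to\RR$, supported in $[0,1]$ and with Lipschitz continuous $\phi^{(m-1)}$, such that $\int\phi(x)P(x)\dd x=P(0)$ for all polynomials $P$ of degree at most $m$, and
\[
\|\phi\|_1\le A,\quad\|\phi'\|_1\le\frac{4A}{\varepsilon},\quad\|\phi^{(m)}\|_1\le A\Bigl(\frac{4m}{\varepsilon}\Bigr)^m.
\]
\end{lemma}

For $j\in\mathbb Z$, let
\[
N_j=2^{jn}L,\quad h_j=\frac{4m}{\varepsilon}2^j,\quad\phi_j(t)=\frac1{h_j}\phi\Bigl(\frac t{h_j}\Bigr).
\]
All signals are extended by zero to negative times. The controller consists of five steps.

\emph{1) Noise estimate.} Let $\vartheta_j\in[0,\infty]$ be the supremum of all $t$ for which some $g\in\F_L$ satisfies $|u-g|\le N_j$ on $[0,t)$. This is the time at which the data refute the noise level $N_j$, and it is nondecreasing in $j$. By the Arzel\`a--Ascoli theorem, some $f_j\in\F_L$ satisfies $|u-f_j|\le N_j$ on all of $[0,\vartheta_j)$. Select $f_j$ by a fixed rule from the restriction of $u$ to that interval, and put
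\[
\ell(t)=\inf\{2^j:\vartheta_j\ge t\},\qquad\hat N(t)=L\,\ell(t)^n.
\]
The function $\ell$ is nondecreasing and depends only on the past of $u$. Moreover, $\hat N\le2^nN$, because $N_j\ge N$ implies $\vartheta_j=\infty$.

\emph{2) Lipschitz estimate of $f^{(m)}$.} For $l>0$, let
\[
D_lu(t)=(2l)^{-m}\sum_{i=0}^m(-1)^i\binom mi u\bigl(t-2(i+1)l\bigr),
\]
and let $D_0u(t)$ be the limit as $l\to0^+$. If $t>0$ and $\ell(t)=0$, then $u$ coincides on $[0,t)$ with an element of $\F_L$, so the limit exists. Set $\hat z(t)=D_{\ell(t)}u(t)$. This function is measurable, since $\ell$ is constant on each of countably many intervals. Let $z$ be the Filippov solution of
\begin{equation}
\label{eq:filter}
\dot z=-(L+\delta/3)\sign(z-\hat z),\qquad z(0)=0,
\end{equation}
which is unique by monotonicity. Let $Z$ be the $m$-fold integral of $z$ from $0$, and let $r=u-Z$ be the residual.

\emph{3) Smoothing of the residual.} On $[0,\vartheta_j)$, set $\rho_j=f_j-Z$ and $r_j=r$. On $[\vartheta_j,\infty)$, let both $\rho_j$ and $r_j$ equal the Taylor polynomial of degree $m-1$ of $f_j-Z$ at $\vartheta_j$. With any integer $k$ such that $2^k\ge\ell(t)$, define
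\begin{equation}
\label{eq:q}
q(t)=(\phi_k*r)(t)+\sum_{j<k}\bigl((\phi_j-\phi_{j+1})*r_j\bigr)(t).
\end{equation}
For such $k$, one has $r_k=r$ on $[0,t)$, so replacing $k$ by $k+1$ does not change the value. The sum keeps $q$ smooth when the noise estimate jumps.

\emph{4) Reference.} One further derivative is gained with the window $H(s)=\lambda\ell(s)$ and the kernel
\begin{equation}
\label{eq:Phi}
\Phi(x)=\int_0^x\phi(\xi)\frac{(x-\xi)^{m-1}}{(m-1)!}\dd\xi-\frac{x^{m-1}}{(m-1)!},\quad x\ge0.
\end{equation}
The reference for $y$ is
\begin{equation}
\label{eq:Y}
\begin{aligned}
Y(t)={}&Z(t)+q(t)\\
&+\int_0^tH(s)^{m-1}\Phi\Bigl(\frac{t-s}{H(s)}\Bigr)q^{(m)}(s)\dd s,
\end{aligned}
\end{equation}
where the integrand is zero if $H(s)\le t-s$. If \eqref{eq:q} or \eqref{eq:Y} is undefined at some $t$, its value is set to zero. The proof shows that this can occur only during an initial transient. By construction, $Y(t)$ depends only on the restriction of $u$ to $[0,t]$.

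\emph{5) Reaching the reference.} On each interval $[i,i+1)$, $i\in\NN$, apply $v=Y^{(n)}+v_i^*$ for as long as $Y$ coincides on $[i-1,t)$ with an element of $\F_{\gamma-\delta/3}$. At all other times, apply $v=0$. Here, $v_i^*$ is the time-optimal open-loop input bounded by $\delta/3$ that steers $y-Y$ and its first $m$ derivatives from their values at time $i$ to zero, continued by zero afterwards. Such an input exists for every initial state, and the minimal time is bounded on bounded sets~\cite[Ch.~2]{Lee1967}.

These steps define a causal map $u\mapsto y$ with $|v|\le\gamma$.

\begin{theorem}
\label{thm:all}
There are absolute constants $c_1,c_2>0$ such that the following holds for all $n\ge2$ and $\gamma>L>0$, with $\Lambda=\max\{1,n^2/\beta^2\}$.
\begin{enumerate}[a)]
\item Every controller, exact or not, satisfies $M_N^0(t)\ge(c_1\Lambda)^{n-1}N$ for all $N,t\ge0$.
\item The controller of Steps 1--5 has the gain bound $(c_2\Lambda)^{n-1}$ for $\Nmax=\infty$. In particular, it is exact in finite time.
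\end{enumerate}
Consequently, \eqref{eq:mainn} holds.
\end{theorem}

\begin{remark}
Equivalently, $\ln\mu_n=(n-1)\ln\Lambda+O(n)$ uniformly in $\gamma/L$. For fixed $\gamma/L$, this gives $\mu_n=n^{2n}e^{O(n)}$. For fixed $n$, the gain is of exact order $(L/\delta)^{n-1}$ as $\gamma/L\to1$, because $\beta^2\sim2\delta/L$. If $\gamma/L$ may vary with $n$, the gain grows at most exponentially if and only if $\gamma/L$ grows at least exponentially. Since item a) concerns each single $N$, knowledge of the noise amplitude changes none of these conclusions.
\end{remark}

\section{Sample-based implementation}
\label{sec:samp}

Let $n=2$. Suppose that only the samples $u_k=u(k\Delta)$ are available and that the input is held at $v_k$ on $[k\Delta,(k+1)\Delta)$. Starting from $y_0=\dot y_0=0$, the controller computes
\[
y_{k+1}=y_k+\Delta\dot y_k+\tfrac12\Delta^2v_k,\qquad\dot y_{k+1}=\dot y_k+\Delta v_k.
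\]
Fix a constant $\kappa>\kappa_*$ and a window length $\kmax\in\NN$. For $k,j\in\NN$, let $\tau_j=j\kappa\Delta$, $i=\min\{j,\kmax,k\}$, and
\begin{subequations}
\label{eq:sampled}
\begin{equation}
s_{k,j}=u_k-y_k+\tau_j\Bigl(\frac{u_k-u_{k-i}}{i\Delta}-\dot y_k\Bigr).
\end{equation}
The control law is
\begin{equation}
v_k=\gamma\sign s_{k,j_k},\quad j_k=\max\{j:|s_{k,j}|>\delta\tau_j^2/4\}.
\end{equation}
\end{subequations}
If $k=0$ or if there is no such $j$, then $v_k\in[-\gamma,\gamma]$ is arbitrary. For $j\ge\kmax$, the prediction is affine in $j$, so these indices are handled by solving two quadratic inequalities. Each step thus needs $O(\kmax)$ operations and stored numbers.

\begin{theorem}
\label{thm:sampled}
Let $n=2$, $\gamma>L>0$, $\kappa>\kappa_*$, $\Delta>0$, and
\[
\alpha=\frac\delta2-\frac L\kappa,\quad c=\frac{\gamma+L}2+\frac{(\gamma+L)^2+\delta^2}{\alpha}+\frac{\delta\kappa^2}2.
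\]
There is a function $\Tc$, bounded on bounded sets, such that the controller \eqref{eq:sampled} satisfies
\[
M_N^R\bigl(\Tc(R,N)\bigr)\le(1+2\kappa)N+c\Delta^2
\]
for all $R\ge0$ and $0\le N<L(\kmax\Delta)^2/4$.
\end{theorem}

\begin{remark}
The bound includes the behavior between samples. As $\kappa\to\kappa_*$, the factor of $N$ tends to $\mu_2$, while $c$ grows without bound.
\end{remark}

\begin{remark}
If $v_k\in\{-\gamma,\gamma\}$ is always chosen, Theorem~\ref{thm:sampled} also covers an uncertain input gain. The plant $\ddot\sigma=d_0-g\sign v$ with $|d_0|\le C$ and $C<K_1\le g(t)\le K_2$ has the form \eqref{eq:plant} with $\gamma=(K_2+K_1)/2$ and $L=C+(K_2-K_1)/2$. Optimality is not claimed for this plant class.
\end{remark}

\section{Numerical values}
\label{sec:num}

The constants $c_1,c_2$ obtained in the proof of Theorem~\ref{thm:all} are far apart. For small $n$, the following explicit bound is more informative, although it does not capture the growth rate $n^{2n}$.

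\begin{proposition}
\label{prop:explicit}
For all $n\ge2$ and $\gamma>L>0$,
\[
\mu_n\ge\biggl(1-\Bigl(\frac{2L}{\gamma+L}\Bigr)^{1/(n-1)}\biggr)^{-(n-1)}.
\]
\end{proposition}

Table~\ref{tab} evaluates this bound and \eqref{eq:main2}. For example, suppose that the actuator is twice as strong as the disturbance. The optimal exact controller then amplifies the noise by a factor of $5$ at relative degree two. At relative degree five, every robust exact controller amplifies some noise signal by more than $10^4$.

\begin{table}[h]
\centering
\caption{Optimal noise gain for $n=2$ and lower bounds for $n\ge3$}
\label{tab}
\begin{tabular}{c|cccc}
$\gamma/L$&$\mu_2=$&$\mu_3\ge$&$\mu_4\ge$&$\mu_5\ge$\\\hline
$1.1$&$41$&$1.7\cdot10^3$&$2.3\cdot10^5$&$4.6\cdot10^7$\\
$2$&$5$&$29$&$494$&$1.1\cdot10^4$\\
$10$&$13/9$&$3$&$12$&$68$
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:concl}

The smallest noise gain of robust exact output feedback was studied for perturbed integrator chains with bounded input and known input gain. At relative degree two it equals $(\gamma+3L)/(\gamma-L)$. A relay law attains this value in the limit of large times and has a sample-based version with finite memory. At every relative degree $n\ge2$, the $(n-1)$-th root of the optimal gain was determined up to absolute constants, uniformly in $\gamma/L$. The exact value of $\mu_n$ for $n\ge3$ remains open, as does a finite-memory implementation of the controller for general $n$.

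\appendix

\subsection{Auxiliary lemmata}

The first lemma is a variant of the phase-plane argument for second-order sliding controllers with a prescribed convergence law, cf.~\cite{Levant1993}.

\begin{lemma}
\label{lem:reach}
Let $\alpha:\RR_{\ge0}\to\RR_{>0}$ be continuous and nonincreasing with $\int_0^\infty\sqrt\alpha\dd t=\infty$. Let $x$ have a Lipschitz continuous derivative $w$ on $[t_1,\infty)$. Suppose that $\dot w\le-\delta$ for almost all $t\ge t_1$ at which one of the conditions
\begin{subequations}
\label{eq:regions}
\begin{align}
&w>0\quad\text{and}\quad x+w^2/(2\delta)>0,\label{eq:reg1}\\
&w\le0\quad\text{and}\quad x>w^2/(2\alpha)\label{eq:reg2}
\end{align}
\end{subequations}
holds. Then $V=x+w_+^2/(2\delta)\le0$ from some time on. For fixed $\alpha$ and $\delta$, this time is bounded on bounded sets of $(t_1,x(t_1),w(t_1))$.
\end{lemma}

\begin{proof}
One has $\dot V=w+w_+\dot w/\delta$, which is nonpositive a.e.\ on $\{V>0\}$. Hence $V\le0$ persists once it holds, and $V$ is nonincreasing before that.

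Suppose that $V>0$ on $[t_1,t_2]$. On this interval, $w$ decreases at rate at least $\delta$ whenever it is positive. So $w\le0$ from time $t_1+w_+(t_1)/\delta$ on. From then on, $x=V\le V(t_1)$, and $\sqrt{2\alpha x}$ is nonincreasing. By \eqref{eq:reg2}, the continuous function $w+\sqrt{2\alpha x}$ decreases at rate at least $\delta$ whenever it is positive. It is therefore nonpositive after a further time $\sqrt{2\alpha(t_1)V(t_1)}/\delta$. This means $\frac{\mathrm d}{\mathrm dt}\sqrt{2x}\le-\sqrt\alpha$. The integral of $\sqrt\alpha$ over the rest of $[t_1,t_2]$ is thus at most $\sqrt{2V(t_1)}$, which bounds $t_2$.
\end{proof}

The second lemma transfers to the closed loop the observation that an exact differentiator must follow certain noise signals~\cite{Levant1998}, \cite[Proposition~3.3]{Seeber2023}.

\begin{lemma}
\label{lem:exact}
Let a controller satisfy $M_0^0(t_0)=0$, and let $t_1>t_0$. If $g\in\F_{2L}^0$ satisfies $|g|\le N$ on $[0,t_1]$ and $g^{(n)}=2L$ on $(t_1,\infty)$, then
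\[
M_N^0(t_0)\ge\sup_{s\ge0}\Bigl(g(t_1+s)-(\gamma+L)\frac{s^n}{n!}\Bigr).
\]
\end{lemma}

\begin{proof}
Take $f=g/2$, with $\eta=-g$ on $[0,t_1]$ and $\eta=0$ afterwards. On $[0,t_1]$, the signal $u$ equals the noise-free signal $-g/2\in\F_L^0$. Causality and $M_0^0(t_0)=0$ give $y=-g/2$, and hence $\sigma=g$, on $[t_0,t_1]$. After $t_1$, one has $(\sigma-g)^{(n)}=-L-v\ge-(\gamma+L)$. Integrating $n$ times yields the claim.
\end{proof}

The third lemma shows that a growing window does not increase the gain of a smoothing filter.

\begin{lemma}
\label{lem:window}
Let $H:[0,t]\to\RR_{\ge0}$ be nondecreasing with countably many values, and let $\varphi\in L^1(\RR_{\ge0})$. Then
\[
\int_{\{H>0\}}\Bigl|\varphi\Bigl(\frac{t-s}{H(s)}\Bigr)\Bigr|\frac{\mathrm ds}{H(s)}\le\|\varphi\|_1.
\]
\end{lemma}

\begin{proof}
The map $s\mapsto(t-s)/H(s)$ is strictly decreasing on $\{H>0\}$. It therefore sends the intervals on which $H$ is constant to disjoint intervals. Change variables on each of them and sum.
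\end{proof}

\subsection{Proofs of all results}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pred}]
The difference quotient in \eqref{eq:s} deviates from $\dot f(t)$ by at most $2N/T+LT/2$. The left-hand side of the claim is thus at most $N+\tau(2N/T+LT/2)$, whatever the values of $y$ and $\dot y$. For $T=\tau/\kappa$, this is the stated bound. Otherwise, $2\sqrt{N/L}<T<\tau/\kappa$, and $2N/T+LT/2$ is increasing in $T$ on this range.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:kernel}]
We smooth the classical Chebyshev extrapolation formula, cf.~\cite{Rivlin1990}. Let $x_0,\dots,x_m$ be the extremal points of the Chebyshev polynomial of degree $m$ transferred to $[\varepsilon,1]$. Let $\nu_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial for these nodes. Then $\sum_i\nu_iP(x_i)=P(0)$ for $\deg P\le m$, and the $\nu_i$ alternate in sign. Taking the Chebyshev polynomial for $P$ gives
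\[
\sum_i|\nu_i|=\cosh\Bigl(m\arcosh\frac{1+\varepsilon}{1-\varepsilon}\Bigr)=\cosh\frac{mb}{2n}\le A.
\]
Let $\psi$ be the convolution of the uniform probability density on $[0,\frac12]$ with $m$ copies of that on $[0,\frac1{2m}]$. It is supported in $[0,1]$, and $\psi^{(m-1)}$ is Lipschitz continuous. The factors have total variations $4$ and $4m$, so $\|\psi'\|_1\le4$ and $\|\psi^{(m)}\|_1\le(4m)^m$.

Set $\phi(x)=\sum_i\nu_ix_i^{-1}\psi(x/x_i)$. Then
\[
\int\phi(x)P(x)\dd x=\int\psi(s)\sum_i\nu_iP(x_is)\dd s=P(0),
\]
and the three norm bounds follow from $x_i\ge\varepsilon$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:two}]
For item a), let $N>0$. The worst-case error is nonincreasing in time, so we may assume $t_0\ge t$. Put $h=\sqrt{N/(2L)}$. Let $g$ vanish on $[0,t_0]$, with $\ddot g=-2L$ on $(t_0,t_0+h)$ and $\ddot g=2L$ afterwards. Then $g$ has its minimum $-N$ at $t_0+2h$. At $t_1=t_0+4h$, it satisfies $g(t_1)=N$ and $\dot g(t_1)=\sqrt{8LN}$. Lemma~\ref{lem:exact} gives
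\[
M_N^0(t)\ge\sup_{s\ge0}\Bigl(N+\sqrt{8LN}\,s-\frac{\delta s^2}2\Bigr)=N+\frac{4LN}\delta=\mu_*N.
\]

For item b), let $\mu=1+2\kappa(\theta)$ and $t_1=1+\max\{\theta,2\sqrt{N/L}\}$. Put
\[
x=\sigma-\mu N,\quad w=\dot\sigma,\quad\alpha=\frac\delta2-\frac L\kappa=\frac{\delta(\kappa-\kappa_*)}{2\kappa}.
\]
The function $\alpha$ satisfies the assumptions of Lemma~\ref{lem:reach}. For $t\ge t_1$, Lemma~\ref{lem:pred} and $1+2\kappa(t)\le\mu$ imply
\begin{equation}
\label{eq:Pi}
s+\frac{\delta\tau^2}4\ge\Pi(\tau),\qquad s-\frac{\delta\tau^2}4\ge\Pi(\tau)-\frac{\delta\tau^2}2,
\end{equation}
where $s=s(t,\tau)$ and $\Pi(\tau)=x+\tau w+\alpha\tau^2/2$.

Suppose that \eqref{eq:reg1} holds, and let $\tau_0=w/\delta$. Then $\Pi(\tau_0)-\delta\tau_0^2/2\ge x+w^2/(2\delta)>0$, so $\tau^+>\tau_0$ by continuity of $\Pi$. Since $\Pi$ is increasing, it is positive on $[\tau_0,\infty)$, so $\tau^-\le\tau_0$. Hence $v=\gamma$.

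Suppose instead that $x>w^2/(2\alpha)$, with $w$ of either sign. Then $\Pi$ is positive on $[0,\infty)$, so $\tau^-=0$. Also $\Pi(\tau)>\delta\tau^2/2$ for small $\tau$, so $\tau^+>0$. Again $v=\gamma$.

For $t>t_1$, both conditions describe open sets of points $(t,y,\dot y)$, so the regularization does not alter $v$ there. On these sets, $\dot w\le L-\gamma=-\delta$. Apply Lemma~\ref{lem:reach} to $x$ and, by symmetry, to $-\sigma-\mu N$. This yields
\[
\pm\sigma+\frac{(\pm\dot\sigma)_+^2}{2\delta}\le\mu N
\]
after a finite time. That time is bounded on bounded sets of $(R,N)$, because $|\ddot\sigma|\le\gamma+L$ bounds the state at $t_1$. The two inequalities imply $|\sigma|\le\mu N$ and $\dot\sigma^2\le4\delta\mu N$.

Item c) follows from items a) and b).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:known}]
Assume that $M=M_N^0(t)$ is finite, and put $h=\sqrt{2N/\delta}$. Let the $C^1$ function $g$ vanish on $(-\infty,0]$, with $\ddot g=-\delta$ on $(0,h)$, $\ddot g=\delta$ on $(h,2h)$, and $\ddot g=2L-\delta$ afterwards. Then $g$ has its minimum $-2N$ at $2h$. Since $2L-\delta\ge\delta$, it reaches $2N$ at a time $P\le4h$, with slope $W=\sqrt{8N(2L-\delta)}$.

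Let $f\in\F_L^0$ have $\ddot f=L-\delta$. Let $\eta$ be $P$-periodic with $\eta=-g/2$ on $(0,P]$, and fix a response $y$ to $u=f+\eta$. Then $\ddot\sigma\ge-2\delta$, and so
\[
\sigma((k+1)P)\ge\sigma(kP)+P\bigl(\dot\sigma(kP)-\delta P\bigr).
\]
Since $\sigma$ is bounded,
\begin{equation}
\label{eq:liminf}
\liminf_{k\to\infty}\dot\sigma(kP)\le\delta P\le4\sqrt{2N\delta}.
\end{equation}

For $k\in\NN$ with $kP\ge t$, consider $\tilde f=f-g(\,\cdot-(k-1)P)$. It belongs to $\F_L^0$ and satisfies $|u-\tilde f|\le N$ on $[0,kP]$. By causality, there are a noise in $\EN$ and a response for the signal $\tilde f$ such that this response equals $y$ on $[0,kP]$. The corresponding output $\tilde\sigma$ has the value $\sigma(kP)-2N\le M-2N$ and the slope $\dot\sigma(kP)-W$ at time $kP$. Afterwards, its second derivative is at most $-L+\gamma=\delta$. Since $\tilde\sigma\ge-M$ from then on,
\[
2M\ge2N+\frac{(W-\dot\sigma(kP))_+^2}{2\delta}.
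\]
Together with \eqref{eq:liminf}, this gives the bound. Both the bound and $\mu_2$ are asymptotic to $4L/\delta$ as $\delta/L\to0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:all}, item a)]
Let $N>0$ and $t_0\ge0$, and assume that $M=M_N^0(t_0)$ is finite. Put $T=(n!N/L)^{1/n}$ and $f_\pm(t)=\pm L(t-t_0)_+^n/n!$. Let $\eta_\pm=-f_\pm$ on $[0,t_0+T]$ and $\eta_\pm=0$ afterwards. The two measurements vanish on $[0,t_0+T]$, so there are responses $y_\pm$ that agree on this interval.

Half the difference of the two outputs is $g=f_+-(y_+-y_-)/2$. This function and its first $m$ derivatives vanish at $t_0$, and $|g|\le M$ on $[t_0,\infty)$. Moreover, $g^{(n)}=L$ on $(t_0,t_0+T)$, and $g^{(n)}\ge-\delta$ a.e.\ afterwards. In particular, $M\ge g(t_0+T)=N$.

Set $c_1=e^{-10}/16$. If $\beta>n/4$, then $c_1\Lambda<1$ and the claim follows from $M\ge N$. Assume therefore that $\beta\le n/4$, so that
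\[
X:=4\beta^2\le\varrho:=n^2/4.
\]
Rescale time by $G(x)=g(t_0+T+xT/X)$ for $x\ge-X$. We test $G^{(n)}$ against the entire function
\[
K(\zeta)=e^{-4\zeta/n}\Bigl(\frac{\sin\sqrt\zeta}{\sqrt\zeta}\Bigr)^4.
\]
It is nonnegative on the real line and satisfies
\begin{align*}
\int_0^\infty K\dd x&\le\int_0^\infty\min\{1,x^{-2}\}\dd x=2,\\
\int_{-X}^0K\dd x&\ge\int_0^X\frac{\sinh\sqrt x}{\sqrt x}\dd x=2(\cosh2\beta-1).
\end{align*}
Use $LT^n=n!N$, $\delta/L=\cosh\beta-1$, and $\cosh2\beta-\cosh\beta\ge3\beta^2/2$ to obtain
\begin{equation}
\label{eq:test}
\begin{aligned}
\int_{-X}^\infty KG^{(n)}\dd x&\ge\frac{2\,n!N}{X^n}(\cosh2\beta-\cosh\beta)\\
&\ge\frac34\,n!N X^{1-n}.
\end{aligned}
\end{equation}

Next, we bound $K^{(n)}$. Let $x\ge-\varrho$ and $|\zeta-x|=\varrho$. Then
\[
|\operatorname{Im}\sqrt\zeta|^2=\frac{|\zeta|-\operatorname{Re}\zeta}2\le\operatorname{dist}(\zeta,\RR_{\ge0})\le2\varrho=\frac{n^2}2.
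\]
Since $|\sin\omega|\le|\omega|e^{|\operatorname{Im}\omega|}$ for complex $\omega$, it follows that $|K(\zeta)|\le e^{n-4x/n}e^{3n}$. Cauchy's estimate gives $|K^{(i)}(x)|\le i!\varrho^{-i}e^{4n-4x/n}$ for all $i\ge0$. Hence
\[
\int_{-X}^\infty|K^{(n)}|\dd x\le n!\varrho^{-n}\frac n4e^{5n}=\frac{n!}{n}\varrho^{1-n}e^{5n}.
\]

Integrate by parts $n$ times in \eqref{eq:test}. The boundary terms at $-X$ vanish because $G,\dots,G^{(m)}$ vanish there. Those at infinity vanish because these functions grow at most polynomially. The left-hand side of \eqref{eq:test} is thus at most $M\int_{-X}^\infty|K^{(n)}|\dd x$. Therefore,
\[
\frac MN\ge\frac{3n}4e^{-5n}\Bigl(\frac{n^2}{16\beta^2}\Bigr)^{n-1}\ge(c_1\Lambda)^{n-1},
\]
where the last step uses $3n/4\ge1$ and $5n\le10(n-1)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:all}, item b)]
Let $u=f+\eta$ with $f\in\F_L^R$ and $\eta\in\EN$. Let $J$ be the least nonnegative integer with $N_J\ge N$, so that $\vartheta_J=\infty$ and $\ell\le2^J$. The times $t_{\rm a}\le t_{\rm b}\le t_{\rm c}\le t_{\rm d}$ introduced below depend only on $R$, $N$, $n$, $L$, and $\gamma$. They are bounded on bounded sets of $(R,N)$.

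\emph{The filter follows every fit that has not been refuted.} Let $l\ge0$, $t>0$, and $t\ge2nl$. If $g\in\F_L$ satisfies $|u-g|\le Ll^n$ on $[0,t)$, then
\begin{equation}
\label{eq:diff}
|D_lu(t)-g^{(m)}(t)|\le(n+1)Ll+Ll\le2nLl.
\end{equation}
Indeed, for $l>0$ the value $D_lg(t)$ is an average of past values of $g^{(m)}$ with mean delay $(n+1)l$, and $|D_l(u-g)(t)|\le Ll$. The case $l=0$ is immediate.

Put $t_{\rm a}=2n2^J$. Let $j\le J$ and $t_{\rm a}\le t\le\vartheta_j$, so that $\ell(t)\le2^j$. Choose $g\in\F_L$ with $|u-g|\le\hat N(t)$ on $[0,t)$. Apply \eqref{eq:diff} to $g$ with $l=\ell(t)$, and to both $g$ and $f_j$ with $l=2^j$. This gives
\[
|\hat z(t)-f_j^{(m)}(t)|\le W_j:=6nL2^j.
\]
By \eqref{eq:filter}, $|z-f_j^{(m)}|$ thus decreases at rate at least $\delta/3$ on $[t_{\rm a},\vartheta_j)$ whenever it exceeds $W_j$. This is the argument of~\cite[Theorem~1]{Aldana2025}, applied to all $f_j$ at once.

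If $\vartheta_j\ge t_{\rm a}$, then \eqref{eq:diff} with $l=2^J$, applied to $f$ and $f_j$, shows that
\[
|z(t_{\rm a})-f_j^{(m)}(t_{\rm a})|\le B:=R+(\gamma+L)t_{\rm a}+4nL2^J.
\]
Put $t_{\rm b}=t_{\rm a}+3B/\delta$. Recall that $\rho_j^{(m)}=f_j^{(m)}-z$ before $\vartheta_j$ and $\rho_j^{(m)}=0$ after it. For all $j\le J$, we obtain
\begin{equation}
\label{eq:rho}
|\rho_j^{(m)}|\le W_j\ \text{a.e.},\quad|r_j-\rho_j|\le N_j\quad\text{on }[t_{\rm b},\infty).
\end{equation}

\emph{Bounds on $q$.} Let $t\ge t_{\rm c}:=t_{\rm b}+h_J$, $i\in\{j,j+1\}$, and $i\le J$. Split $r_j$ into $\rho_j$ and $r_j-\rho_j$. Lemma~\ref{lem:kernel} gives $\|\phi_i\|_1\le A$ and $\|\phi_i^{(m)}\|_1\le A2^{-jm}$. Hence, by \eqref{eq:rho},
\begin{equation}
\label{eq:piece1}
|(\phi_i^{(m)}*r_j)(t)|\le AW_j+A2^{-jm}N_j\le7nAL2^j.
\end{equation}
Convolution with $\phi_i$ reproduces the Taylor polynomial of degree $m-1$ of $\rho_j$ at $t$. Using $m^m/m!\le e^m$, this gives
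\begin{equation}
\label{eq:piece2}
|(\phi_i*r_j)(t)-\rho_j(t)|\le AN_j+AW_j\frac{h_i^m}{m!}\le EN_j
\end{equation}
with $E=7nA(8e/\varepsilon)^m$.

Consider \eqref{eq:q} with $k=J$. Its terms are $C^m$ functions. By \eqref{eq:piece1} and \eqref{eq:piece2}, the series and the series of $m$-th derivatives converge uniformly on $[t_{\rm c},\infty)$. So $q$ is $C^m$ there, and $q^{(m)}$ is given by \eqref{eq:q} with every kernel replaced by its $m$-th derivative.

At a given $t$, both formulas telescope to any $k\le J$ with $2^k\ge\ell(t)$, and $r$ may then be replaced by $r_k$. Summing the geometric series gives
\[
|q^{(m)}(t)|\le21nAL2^k,\qquad|q(t)-\rho_k(t)|\le2EN_k.
\]
Since $t\le\vartheta_k$, one has $\rho_k(t)=f_k(t)-Z(t)$ and, by continuity, $|f_k(t)-f(t)|\le N_k+N$. Take $2^k=\ell(t)$, or let $k\to-\infty$ if $\ell(t)=0$. For all $t\ge t_{\rm c}$, this yields
\begin{align}
|q^{(m)}(t)|&\le21nAL\,\ell(t),\label{eq:qm}\\
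|Z(t)+q(t)-f(t)|&\le(2E+1)\hat N(t)+N.\label{eq:qerr}
\end{align}

\emph{Bounds on $Y$.} By the reproducing property of $\phi$,
\[
\Phi(x)=-\int_x^\infty\phi(\xi)\frac{(x-\xi)^{m-1}}{(m-1)!}\dd\xi.
\]
Hence $\Phi$ vanishes on $[1,\infty)$, and $\|\Phi\|_1\le A/m!$.

For $t\ge t_{\rm d}:=t_{\rm c}+\lambda2^J$, the integral in \eqref{eq:Y} can thus be taken over $S_t=\{s\in[t_{\rm c},t]:H(s)>0\}$. By \eqref{eq:qm}, $q^{(m)}$ vanishes on the rest of $[t_{\rm c},t]$. Insert \eqref{eq:Phi} into \eqref{eq:Y}. By Taylor's formula, $q$ and the contribution of the second term of \eqref{eq:Phi} add up to a polynomial of degree less than $m$. By Fubini's theorem and $\phi(0)=0$, the contribution of the first term is the $n$-fold integral from $t_{\rm c}$ of
\[
p(t)=\int_{S_t}\phi'\Bigl(\frac{t-s}{H(s)}\Bigr)\frac{q^{(m)}(s)}{H(s)^2}\dd s.
\]
Lemma~\ref{lem:window}, \eqref{eq:qm}, and \eqref{eq:par} bound the integral of the absolute value of this integrand by
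\[
\frac{21nAL}\lambda\|\phi'\|_1\le\frac{84nA^2L}{\lambda\varepsilon}=\frac\delta3,
\]
which also justifies the use of Fubini's theorem. Hence $Y^{(m)}$ is Lipschitz continuous on $[t_{\rm d},\infty)$, with
\begin{equation}
\label{eq:Yn}
|Y^{(n)}|=|\dot z+p|\le L+2\delta/3=\gamma-\delta/3\quad\text{a.e.}
\end{equation}

On $S_t$, one has $H^m|q^{(m)}|\le21nA\lambda^m\hat N(t)$. By Lemma~\ref{lem:window}, the integral in \eqref{eq:Y} is therefore at most $21nA^2\lambda^m\hat N(t)/m!$ in magnitude. With \eqref{eq:qerr} and $\hat N\le2^nN$, this gives $|Y-f|\le\mu N$ on $[t_{\rm d},\infty)$, where
\begin{equation}
\label{eq:mu}
\mu=1+2^n\Bigl(2E+1+21nA^2\frac{\lambda^m}{m!}\Bigr).
\end{equation}

\emph{Convergence.} Let $i_0=\lceil t_{\rm d}\rceil+1$. By \eqref{eq:Yn}, Step 5 applies $v=Y^{(n)}+v_i^*$ on all of $[i,i+1)$ for every $i\ge i_0$. The minimal time needed to steer $y-Y$ to zero therefore drops by one on each such interval until it vanishes, and $y=Y$ from then on.

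On $[i_0-1,i_0]$, one has $|Y|\le|f|+\mu N$ and $|Y^{(n)}|\le\gamma$. This bounds the intermediate derivatives of $Y$ at $i_0$ in terms of $R$ and $N$. Those of $y$ are bounded because $y\in\F_\gamma^0$. The time after which $y=Y$ is thus bounded on bounded sets of $(R,N)$, and $\mu$ is a gain bound for $\Nmax=\infty$.

\emph{Size of $\mu$.} We claim that
\[
Q:=\varepsilon^{-1}\max\{1,A^2L/\delta\}\le51\Lambda.
\]
From $\coth^2x\le1+x^{-2}$ and $b\le n$, one obtains $1/\varepsilon\le17n^2/b^2$. Also, $\delta/L=2\sinh^2(\beta/2)$. If $\beta\ge1$, then $b\le\beta$, $n^2/b^2=\Lambda$, and $A^2L/\delta\le\frac12\coth^2(\beta/2)\le3$. If $\beta<1$, then $b=1$, $\Lambda=n^2/\beta^2$, and $A^2L/\delta\le2\cosh^2(1/2)/\beta^2\le3/\beta^2$. The claim follows in both cases.

Since $n\le2m$, it follows that
\[
E\le7nA(8eQ)^m,\qquad\frac{\lambda^m}{m!}\le\Bigl(\frac{e\lambda}m\Bigr)^m\le(504eQ)^m.
\]
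Finally, $n\le2^m$, $2^n\le4^m$, and $A^2\le e^{n}\le e^{2m}$. Inserting these bounds into \eqref{eq:mu} gives $\mu\le(c_2\Lambda)^m$ with an absolute constant $c_2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sampled}]
Let $\Gamma=\gamma+L$, $k\Delta>2\sqrt{N/L}$, and $t=k\Delta+\theta$ with $\theta\in[0,\Delta)$. Put $w=\dot\sigma(t)$ and $x=\sigma(t)-(1+2\kappa)N-c\Delta^2$. Since $|\ddot\sigma|\le\Gamma$, one has for $\tau>0$
\[
\sigma(k\Delta)+\tau\dot\sigma(k\Delta)\ge\sigma(t)+(\tau-\theta)w-\frac{\Gamma\Delta^2}2-\Gamma\Delta\tau,
\]
where $\Gamma\Delta\tau\le\alpha\tau^2/4+\Gamma^2\Delta^2/\alpha$. Moreover, $s_{k,j}=s(k\Delta,\tau_j)$ with $\Tmax=\kmax\Delta$. By Lemma~\ref{lem:pred}, the inequalities \eqref{eq:Pi} thus hold for $s=s_{k,j}$ and $\tau=\tau_j$, with
\[
\Pi(\tau)=x+\Bigl(\frac{\delta^2}\alpha+\frac{\delta\kappa^2}2\Bigr)\Delta^2+(\tau-\theta)w+\frac{\alpha\tau^2}4.
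\]

Suppose that \eqref{eq:reg1} holds. Let $\tau_j$ be the smallest grid point with $\tau_j\ge w/\delta$. Then $\tau_j-w/\delta\le\kappa\Delta$ and $\theta w\le\Delta\delta\tau_j$, so
\[
\tau_jw-\frac{\delta\tau_j^2}2\ge\frac{w^2}{2\delta}-\frac{\delta\kappa^2\Delta^2}2,\quad\frac{\alpha\tau_j^2}4-\theta w\ge-\frac{\delta^2\Delta^2}\alpha.
\]
Hence $\Pi(\tau_j)-\delta\tau_j^2/2\ge x+w^2/(2\delta)>0$, and $s_{k,j}$ exceeds its threshold. Since $\Pi$ is increasing, no prediction with a larger index lies below the negative threshold. Thus $v_k=\gamma$.

Suppose instead that $w\le0$ and $x>w^2/\alpha$. Then $-\theta w\ge0$ and $\tau w+\alpha\tau^2/4\ge-w^2/\alpha$, so $\Pi(\tau)>\delta\tau_1^2/2$ for all $\tau$. Hence $s_{k,1}$ exceeds its threshold, and no prediction lies below the negative threshold. Again $v_k=\gamma$.

Lemma~\ref{lem:reach}, with $\alpha/2$ in place of $\alpha$, now gives $x\le0$ after a time that is bounded on bounded sets of $(R,N)$. The bound on $-\sigma$ follows by symmetry.
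\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:explicit}]
Consider a controller with a gain bound $\mu$. Fix $N>0$ and $t_0\ge\max\{\Tc(0,0),\Tc(0,N)\}$. Apply Lemma~\ref{lem:exact} to $g(t)=2L(t-t_0)_+^n/n!$, with $t_1$ defined by $g(t_1)=N$. Measuring $s$ in units of $t_1-t_0$ gives
\[
\mu\ge\sup_{s\ge0}\bigl((1+s)^n-as^n\bigr),\qquad a=\frac{\gamma+L}{2L}>1.
\]
At $s=1/(a^{1/m}-1)$, one has $as^m=(1+s)^m$. The expression then equals $(1+s)^m=(1-a^{-1/m})^{-m}$.
\end{proof}

\end{document}
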